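# How Many Sabotages Does It Take to Pool Heavy-Tailed Rewards in Multiplayer Bandits?

Claude

*Autonomous unpublished manuscript*

Abstract— **In a cooperative bandit with observed actions and independent rewards, every pull of a joint arm produces $M$ samples, one for each player. A player can tell the others about its samples only by sabotage, that is, by deviating from the scheduled arm. In this paper, we ask how many sabotages are needed to use all of these samples when rewards have only a bounded moment of order $1+\varepsilon<2$. We show that $S$ sabotages per joint arm multiply the single-learner minimax regret by $\max\{M^{-\varepsilon/(1+\varepsilon)},\,S^{-1/2}(\log M)^{-1/(1+\varepsilon)}\}$. The team therefore matches a learner who sees every reward after about $(M^{\varepsilon}/\log M)^{2/(1+\varepsilon)}$ sabotages per arm, although almost all players stay silent about a typical arm. The tradeoff is optimal up to constants among all policies when the rounds per arm and the actions per player are polynomial in $M$. At longer horizons it remains optimal when communication is measured by the entropy of the action record. That entropy is sublinear in $M$ per arm under infinite variance, whereas under finite variance it must be at least linear.**

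## I. Introduction

In the multi-armed bandit (MAB) problem, an agent learns which of several arms has the highest mean while paying for each poor choice. In the cooperative multiplayer version, each of $M$ players picks one coordinate of a joint arm. The players may plan together, but they exchange no messages once play begins.

Feng, Parada, Jiang, Yi and Chang [11] study this problem with heavy-tailed rewards. In their Problem B, actions are public and each player privately receives an independent copy of the reward. Their algorithm `mRUCB-Intervals` removes an arm when a player sabotages it. One sabotage round per arm keeps the team coordinated, but the regret bound gains nothing from the team having $M$ times as much data as any one player.

The team could pool its data by having every player report on every arm. We ask whether so many reports are necessary:

*How many sabotages per arm does the team need in order to learn as fast as if all rewards were public?*

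Heavy tails suggest that the answer is smaller than $M$. If the mean is decided by a few enormous rewards, only the players who saw them need to speak. However, the same moment condition also allows laws that spread the evidence over all players. We show that the worst case is a law under which each player sees about $\log M$ large rewards with nearly balanced signs.

### A. Related Works

*a) Heavy-Tailed Bandits:* Robust UCB algorithms were introduced in [6]. With $N$ arms, the minimax regret has order $N^{\varepsilon/(1+\varepsilon)}T^{1/(1+\varepsilon)}$. It is attained in [21] by a robust version of the MOSS policy of [1]. Cooperative heavy-tailed bandits with explicit messages are studied in [9].

*b) Multi-Agent Multi-Armed Bandits:* Signalling through actions appears in [4], and the sabotage rule of [11] comes from [7]. Observed actions are used to pool samples for Lipschitz bandits in [14]. Near-centralized regret with communication nearly linear in $M$ is obtained in [19], where different agents can pull different arms. In Problem B, all players sample the same joint arm.

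*c) Estimation with Limited Communication:* For Gaussian means, centralized accuracy requires communication at least linear in the number of machines [10], [5]. For heavy tails, [13] gives order-optimal estimators that take one bit from every agent, and also treats agents with several samples. In those models, consulting an agent costs at least a bit, whereas in Problem B following the schedule is free. Informative silence is exploited by censoring sensors [16], ordered transmissions [2] and randomized counting [12]. To our knowledge, the tradeoff below was not known either for bandits or for estimating one heavy-tailed mean.

### B. Our contribution

We define the cost of a policy in Section II. Section III gives a mean estimator based on races to sabotage, the algorithm `mRUCB-Race`, and matching lower bounds. Proofs are collected in the Appendix.

Several ingredients are borrowed. Estimating a sum by an exponential race is due to [8]. Our weights are U-statistic versions of the betting products in [20], and splitting a variable by scale is used in [13]. The index analysis follows [1], on a doubly exponential grid as in [15]. The entropy lower bound follows the plan of [5], with an inequality used in [17]. The main new step is to race on weights whose expectations are exact high powers of the unknown means.

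## II. Preliminary

### A. Heavy-Tailed Rewards

Fix $\varepsilon\in(0,1]$ and write
$$p=1+\varepsilon,\qquad q=\frac{1+\varepsilon}{\varepsilon},$$
so that $1/p+1/q=1$. Arm $\boldsymbol a$ has an unknown law $\nu_{\boldsymbol a}$ with mean $\mu_{\boldsymbol a}$ and $\mathbb E|X|^p\le v$. We take $v=1$, since a general $v$ multiplies every regret bound by $v^{1/p}$. In particular, $|\mu_{\boldsymbol a}|\le1$.

Let $\mu^*$ be the largest mean and $\Delta_{\boldsymbol a}=\mu^*-\mu_{\boldsymbol a}$. If $n_{\boldsymbol a}(T)$ counts the plays of $\boldsymbol a$, the regret is
$$R_T=\sum_{\boldsymbol a}\Delta_{\boldsymbol a}\,\mathbb E[n_{\boldsymbol a}(T)].$$
The values $\varepsilon$, $v$ and $T$ are known. Logarithms are natural, and $c,C$ denote positive constants that depend only on $\varepsilon$.

### B. Multi-agent Setting and Sabotage

There are $M\ge8$ players with $K\ge2$ individual arms each. In round $t$, everyone sees the joint arm $\boldsymbol a(t)$, and each player privately receives an independent sample from $\nu_{\boldsymbol a(t)}$. Players may use private coins and shared coins $\omega$.

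The players know a list $\mathcal A$ of $N\ge18$ joint arms that contains an optimal one. Problem B of [11] is the case $N=K^M$. Allowing shorter lists lets $M$ be large compared with $N$. We write
$$m=T/N,\qquad L=\log M,\qquad \tau=(\boldsymbol a(1),\dots,\boldsymbol a(T)).$$

*Definition 1:* A policy includes a *scheduled* joint arm $\bar{\boldsymbol a}(t)$, determined by $\omega$ and the earlier actions. Player $i$ *sabotages* it if $a_i(t)\ne\bar a_i(t)$.

- The *sabotage cost* is the supremum over instances of the expected number of such pairs $(i,t)$, divided by $N$.
- The *entropy cost* is the supremum over instances of $H(\tau\mid\omega)/N$.
- The policy is *local* if $a_i(t)$ depends on player $i$'s rewards only through those received from the arm $\bar{\boldsymbol a}(t)$.

Every policy can be given a schedule, so requiring one loses no generality. Locality means that a sabotage reports on the arm being sabotaged. Our bounds are stated in terms of
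$$\rho(S)=\max\{M^{-1/q},\ S^{-1/2}L^{-1/p}\},\qquad \Phi(S)=N^{1/q}T^{1/p}\rho(S).\tag{1}$$

## III. Main Results

### A. Estimating a Mean by Racing

Suppose that player $i$ holds a private weight $w_i>0$. In a *race*, a public price falls until somebody sabotages. Bids are randomized so that the final price estimates the logarithm of the average of all the weights, including those of the silent players. We use standard Gumbel variables, for which $\mathbb P(G\le x)=\exp(-e^{-x})$ and $\mathbb EG$ is Euler's constant $\gamma$.

**Algorithm 1:** `Race` on arm $\boldsymbol a$, with public range $D>0$

1. Set $\eta=M^{-1/2}$ and $z_t=D+L-(t-1)\eta$.
2. Player $i$ draws a fresh private Gumbel variable $G_i$ and sets $V_i=\log(w_i/M)+G_i$.
3. In step $t=1,2,\dots$, schedule $\boldsymbol a$. Player $i$ plays $a_i+1\pmod K$ if $V_i\ge z_t$, and plays $a_i$ otherwise.
4. Stop after the first step that has a sabotage or has $z_t\le-D-L$. Output $z_t$. Rewards from the race are discarded.

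Now let $\varepsilon<1$, so that $q>2$, and suppose that each player has $n$ samples. Put
$$\kappa=\frac{q-2}{4q^2},\quad \ell=\kappa L,\quad h_j=4^{j/\varepsilon}(n/\ell)^{1/p},\quad u=\frac{h_0}{n}=n^{-1/q}\ell^{-1/p}.$$
Let $J$ be the least positive integer with $2^J\ge\ell$. We split a reward into *layers*,
$$X=Y_0+\sum_{j=1}^J(Y_j^+-Y_j^-).\tag{2}$$
Each layer has a scale $b$ and a degree $k$:

| Layer | $b$ | $k$ |
|---|---|---|
| $Y_0=X$ clipped to $[-h_0,h_0]$ | $2h_0$ | $n$ |
| $Y_j^\pm=\min\{(\pm X-h_{j-1})_+,\ h_j-h_{j-1}\}$ for $1\le j<J$ | $h_{j-1}^{-\varepsilon}$ | $\lceil\ell2^{-j}\rceil$ |
| $Y_J^\pm=(\pm X-h_{J-1})_+$ | $h_{J-1}^{-\varepsilon}$ | $1$ |

For a layer $Y$, player $i$ turns its values $Y_{i1},\dots,Y_{in}$ into the positive weight
$$w_i=\binom nk^{-1}\sum_{I\subseteq\{1,\dots,n\},\,|I|=k}\ \prod_{t\in I}\Big(1+\frac{Y_{it}}b\Big).\tag{3}$$
Its expectation is exactly $(1+\mathbb EY/b)^k$, so one race locates $\mathbb EY$ to within about $b/k$. The degrees are chosen so that the average of $M$ weights still concentrates.

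**Algorithm 2:** `Pool`$(\boldsymbol a,n,s)$

1. Schedule and play $\boldsymbol a$ for $n$ rounds.
2. For each layer, with index $j$, run $\lceil s2^{-j}\rceil$ races on the weights (3), with $D=1+1/u$. Let $\hat\theta$ be the average output minus $\gamma$.
3. Estimate that layer's mean by $b(\min\{e^{\hat\theta/k},2\}-1)$. Combine these estimates with the signs in (2).
4. With $r=\lceil4q\rceil$, perform steps 1–3 independently $2r+1$ times. Output the median $\hat\mu$.

*Theorem 2:* Let $\varepsilon<1$, and let $n\ge M^3$ and $1\le s\le\lceil M^{2/q}\rceil$ be integers. The output of `Pool` is determined by the public actions and satisfies
$$\big(\mathbb E|\hat\mu-\mu_{\boldsymbol a}|^r\big)^{1/r}\le Cn^{-1/q}\rho(s).$$
A call lasts at most $Cn$ rounds and has at most $C(s+\log\log M)$ sabotages in expectation. Its action record has entropy at most $CL(s+\log\log M)$.

For comparison, the complete data of $s$ players chosen in advance gives worst-case error of order $(ns)^{-1/q}$. Thus $s$ races are worth about $\min\{M,\,s^{q/2}L^{1/\varepsilon}\}$ players.

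### B. Upper Bound on the Regret

A union bound over the arms would introduce $\log N$, which is $M\log K$ in Problem B and would cancel the whole gain from pooling. We therefore use an index whose analysis needs only moments of the error. Early, coarse estimates receive a small share of the budget.

Given $S$, let $S'=\min\{S,M^{2/q}\}$, so that $\rho(S')=\rho(S)$. Define
$$\lambda=m^{-1/q}\rho(S),\qquad x_1=m/M^3,\qquad x_{j+1}=\min\{x_j^{2/3},\,x_j/2\},$$
$$n_j=\lceil m/x_j\rceil,\qquad s_j=\big\lceil S'\max\{1,x_j\}^{2/q-1}\big\rceil,\qquad \alpha_j=\lambda x_j^{3/5}.$$

**Algorithm 3:** `mRUCB-Race`

1. Give every $\boldsymbol a\in\mathcal A$ stage $0$ and index $\infty$.
2. Select the arm $\boldsymbol a$ of largest index, breaking ties lexicographically. Increase its stage by one, to $j$.
3. Run `Pool`$(\boldsymbol a,n_j,s_j)$ to obtain $\hat\mu_{\boldsymbol a,j}$. Set the index of $\boldsymbol a$ to $\hat\mu_{\boldsymbol a,j}+\alpha_j$.
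4. Return to step 2. Play stops after round $T$, even in the middle of a call.

*Theorem 3:* Let $\varepsilon<1$, $m\ge M^7$ and $S\ge(\log\log m)^2$. Then `mRUCB-Race` is local and uses no shared coins. Its sabotage cost is at most $CS$, its entropy cost is at most $CSL$, and on every instance
$$R_T\le C\,\Phi(S).$$

### C. Lower Bounds on the Regret

The lower bounds allow shared coins, arbitrary interaction, and messages encoded in the timing of a sabotage.

*Theorem 4:* Let $\varepsilon\in(0,1]$, $m\ge M$ and $S\ge1$.

- **(a)** A policy of entropy cost at most $SL$ has $R_T\ge c\,\Phi(S)$ on some instance.
- **(b)** A local policy of sabotage cost at most $S$ has $R_T\ge c\,\Phi(S)$ on some instance.
- **(c)** Any policy of sabotage cost at most $S$ has $R_T\ge c\,\Phi\big(S\log(eKMm)/L\big)$ on some instance.

Even a learner who sees all rewards has $R_T\ge c\,(N/M)^{1/q}T^{1/p}$ on some instance.

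We call this last rate the *pooled rate*. Applying Theorem 3 with $S/C$ in place of $S$, and comparing with Theorem 4, answers our question.

*Corollary 5:* Let $\varepsilon<1$, $m\ge M^7$ and $S\ge C(\log\log m)^2$. The minimax regret is $\Theta(\Phi(S))$ over each of the following classes:

1. all policies of entropy cost at most $S\log M$;
2. all local policies of sabotage cost at most $S$;
3. all policies of sabotage cost at most $S$, provided $Km\le M^d$ for a fixed $d$, on which the constants may depend.

In each class, the pooled rate is attained up to constants exactly when $S=\Omega(S^*)$, where
$$S^*=\left(\frac{M^\varepsilon}{\log M}\right)^{2/(1+\varepsilon)}.\tag{4}$$

For example, a bounded moment of order $3/2$ gives $S^*=M^{2/3}/(\log M)^{4/3}$. For every $\varepsilon<1$, the corresponding entropy $S^*\log M$ is $o(M)$. In contrast, for $\varepsilon=1$, Theorem 4(a) shows that the pooled rate requires entropy $\Omega(M)$ per arm.

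## IV. Conclusion

We determined how the worst-case regret of Problem B depends on the amount of sabotage under infinite variance. Heavier tails make learning slower, but they let the team match a central learner with polynomially fewer reports.

Two ranges are not settled here. The upper bound does not cover budgets below $(\log\log m)^2$. For nonlocal policies with $Km$ superpolynomial in $M$, the upper and lower sabotage counts differ by a factor $\log(eKMm)/\log M$, although the entropy bounds still match. Gap-dependent versions of the tradeoff also remain open.

## Appendix

### A. Proof of Theorem 2

For i.i.d. positive weights, write
$$\theta=\log\mathbb Ew_1,\qquad A=\frac{e^{-\theta}}M\sum_iw_i,\qquad \delta=\mathbb E|\log A|.$$

*Lemma 6:* Suppose that $|\theta|\le D$. Run $s$ races on the same weights, and let $\hat\theta$ be the average output minus $\gamma$. Then
$$\mathbb E|\hat\theta-\theta|\le\delta+3M^{-1/2}+2s^{-1/2}.$$
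Each race has at most $4$ sabotages in expectation, and its record has entropy at most $C(L+\log(1+\delta))$.

*Proof:* Given the weights, $\mathbb P(\max_iV_i\le x)=\exp(-e^{\theta-x}A)$. Hence
$$\max_iV_i=\theta+\log A+G,$$
where $G$ is standard Gumbel and is independent across races.

The output $Z$ is within $\eta$ of the projection of this maximum onto an interval containing $[-D-L,D+L]$. Projection is $1$-Lipschitz, so
$$|Z-\theta-G|\le\eta+|\log A|+(|G|-L)_+.\tag{5}$$
Since $\mathbb P(|G|>x)\le2e^{-x}$, the last term has mean at most $2/M$. The error bound follows from $\operatorname{Var}G=\pi^2/6<4$.

Since $\mathbb P(G_i\ge x)\le e^{-x}$ for all real $x$, the first step has at most $e^{\theta-z_1}\le1$ sabotages in expectation. A player who sabotages in a later step has $V_i+\eta\ge\max_{i'\ne i}V_{i'}$. Given the weights, this event has probability
$$\frac{e^\eta w_i}{e^\eta w_i+\sum_{i'\ne i}w_{i'}}\le\frac{e^\eta w_i}{\sum_{i'}w_{i'}}.$$
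The expected total is therefore at most $1+e^\eta\le4$.

The record consists of the stopping step and the set of saboteurs. By (5), the step has mean distance at most $C(1+\delta)\sqrt M$ from a fixed integer. An integer variable with mean absolute value $x$ has entropy at most $2+\log(1+x)$. The set can be encoded as a list of names followed by a stop symbol, so its entropy is at most $5\log(M+1)$. ∎

*Lemma 7:* For each layer, with index $j$, the weights (3) satisfy
$$|\theta|\le1+1/u,\qquad e^{\theta/k}\le2,\qquad b/k\le4\cdot2^{-j}u.$$
If $j<J$, then $\delta\le CM^{-1/q}$. If $j=J$, then $b\delta\le4(nM)^{-1/q}$ and $\delta\le CL^2$.

*Proof:* **Ranges.** Recall that $e^{\theta/k}=1+\mathbb EY/b$. For $j=0$, we have $|\mathbb EY|\le\min\{1,h_0\}$. Thus $e^{\theta/k}\le3/2$ and $|\theta|\le2n|\mathbb EY|/b\le1/u$. Also $b/k=2u$.

For $j\ge1$,
$$0\le\mathbb EY\le\mathbb E\big[|X|\mathbf 1\{|X|>h_{j-1}\}\big]\le b.$$
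Hence $e^{\theta/k}\le 2$ and $0\le\theta\le k\le1+\ell\le1+1/u$, where the last step uses $n\ge\ell$. Finally, $b=4^{1-j}\ell u$ and $k\ge\ell2^{-j}$.

**Variance for $j<J$.** Let $\sigma^2=\operatorname{Var}(Y)/(b+\mathbb EY)^2$, and let $I,I'$ be independent uniform $k$-subsets of $\{1,\dots,n\}$. A fixed set $U$ lies in $I'$ with probability at most $(k/n)^{|U|}$. Expanding over the subsets $U\subseteq I$ gives
$$\frac{\mathbb Ew_1^2}{(\mathbb Ew_1)^2}=\mathbb E(1+\sigma^2)^{|I\cap I'|}\le\Big(1+\frac{k\sigma^2}n\Big)^k.\tag{6}$$

For $j=0$, we have $\sigma^2\le h_0^{2-p}/h_0^2=\ell/n$, so (6) is at most $e^\ell$.

For $1\le j<J$, we have $\sigma^2\le h_j/b\le h_j^p=4^{jq}n/\ell$. Since $2^j<\ell$, we also have $k\le2\ell2^{-j}\le\ell$. So (6) is at most
$$(1+4^{jq})^k\le\exp(4q\ell j2^{-j})\le e^{2q\ell}.$$
In both cases, the choice of $\kappa$ gives
$$\sqrt{\operatorname{Var}A}\le M^{q\kappa-1/2}=M^{-1/q-q\kappa}.$$

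**Lower tail for $j<J$.** We claim that $\|(\log A)_-\|_2\le CL$. For $j\ge1$, this follows from $A\ge2^{-k}$.

For $j=0$, put $\xi_{it}=(Y_{it}-\mathbb EY)/(b+\mathbb EY)$. These variables are centered, lie in $[-2/3,2]$, and have variance at most $\ell/n$. On that interval, $\log(1+\xi)\ge\xi-3\xi^2$. Concavity of the logarithm gives
$$\log A\ge\frac1M\sum_i\sum_t(\xi_{it}-3\xi_{it}^2).$$
The claim follows from $\|\sum_t\xi_{it}\|_2\le\sqrt\ell$ and $\|\sum_t\xi_{it}^2\|_2\le\ell+2\sqrt\ell$.

Now $|\log A|\le2|A-1|$ when $A\ge1/2$, and $\mathbb P(A<1/2)\le4\operatorname{Var}A$. By Cauchy–Schwarz,
$$\delta\le CL\sqrt{\operatorname{Var}A}\le CM^{-1/q}.$$

**The layers with $j=J$.** Here $A=(b+\bar Y)/(b+\mathbb EY)$, where $\bar Y\ge0$ averages all $nM$ values. Hence $b|\log A|\le|\bar Y-\mathbb EY|$.

For independent centered variables and $1\le p\le2$, the inequality of [18] states that $\mathbb E|\sum\xi_t|^p\le2\sum\mathbb E|\xi_t|^p$. Since $\|Y-\mathbb EY\|_p\le2$, it yields $b\delta\le4(nM)^{-1/q}$. The bound $\delta\le CL^2$ follows from $b=4^{1-J}\ell u$ and $2^{J-1}\le\max\{1,\ell\}$. ∎

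*Proof of Theorem 2:* The map $y\mapsto b(\min\{e^{y/k},2\}-1)$ is $(2b/k)$-Lipschitz and sends $\theta$ to $\mathbb EY$. By the two lemmas, one pass through steps 1–3 has mean absolute error at most
$$C\sum_{j=0}^J2^{-j}u\big(M^{-1/q}+2^{j/2}s^{-1/2}\big)+C(nM)^{-1/q}\le Cn^{-1/q}\rho(s)=:y_0.$$
If the median errs by more than $x$, then at least $r+1$ passes do. This has probability at most $2^{2r+1}(y_0/x)^{r+1}$. Integrating gives the $r$-th moment bound.

A pass has at most $3s+2J$ races, and $J\le C\log\log M$. Lemma 6 and subadditivity of entropy give the sabotage and entropy bounds.

Each race lasts at most $2(D+L)\sqrt M+2\le CL\sqrt{nM}$ rounds. Since $q>2$, we have $(3s+2J)L\le CM$. The races therefore take at most $CM^{3/2}\sqrt n\le Cn$ rounds. ∎

### B. Proof of Theorem 3

Indices are computed from public actions, so all players hold the same schedule. Bids use only samples of the scheduled arm, so the policy is local.

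Generate in advance independent samples and coins for every possible call $(\boldsymbol a,j)$. Whether a call is started is then independent of its own record. Since $x_{j+1}\le x_j/2$, for every fixed $y>0$,
$$\sum_{j:\,x_j\ge1}x_j^{-y}+\sum_{j:\,x_j<1}x_j^{y}\le\frac{2}{1-2^{-y}}.\tag{7}$$

**Costs.** At most $C\log\log m$ stages have $x_j\ge1$, because $x_{j+1}\le\min\{x_j^{2/3},x_j/2\}$. By (7), their values $s_j$ sum to at most $C(S'+\log\log m)$. A call with $x_j<1$ lasts more than $m$ rounds, so at most $N$ such calls start in total. Hence, on every sample path,
$$\sum_{\text{started calls}}(s_j+\log\log M)\le CN\big(S'+(\log\log m)^2\big)\le CNS.\tag{8}$$
Theorem 2 now gives the sabotage cost.

The record $\tau$ is a function of the full records of the started calls. The probability of a sequence of such records is the product of their individual probabilities. Thus $H(\tau)$ is at most the sum, over calls, of the probability of starting the call times the entropy of its record. By (8), this is at most $CNSL$.

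**Errors.** Let $E_{\boldsymbol a,j}=|\hat\mu_{\boldsymbol a,j}-\mu_{\boldsymbol a}|$. Theorem 2 and the choice of $s_j$ give
$$\|E_{\boldsymbol a,j}\|_r\le\begin{cases}C\lambda x_j^{1/2},&x_j\ge1,\\ C\lambda x_j^{1/q},&x_j<1.\end{cases}\tag{9}$$
We will use $\mathbb E(E-\alpha)_+\le\mathbb E[E^r]/\alpha^{r-1}$ for $E\ge0$ and $\alpha>0$.

Fix an optimal arm $\boldsymbol a^*\in\mathcal A$, and let $W=\sup_j(E_{\boldsymbol a^*,j}-\alpha_j)_+$. The index of $\boldsymbol a^*$ is always at least $\mu^*-W$. Since $r>8$, (7) and (9) give
$$\mathbb EW\le C\lambda\sum_{x_j\ge1}x_j^{(6-r)/10}+C\lambda\sum_{x_j<1}x_j^{1/q}\le C\lambda.$$

**Regret.** If the call $(\boldsymbol a,j+1)$ starts with $j\ge1$, then $\hat\mu_{\boldsymbol a,j}+\alpha_j\ge\mu^*-W$. Therefore
$$\Delta_{\boldsymbol a}\le W+2\lambda+B_{\boldsymbol a,j},\qquad B_{\boldsymbol a,j}:=(\alpha_j-\lambda)_++(E_{\boldsymbol a,j}-\lambda)_+.$$
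There are two cases.

- If $x_j\ge1$, then $\mathbb EB_{\boldsymbol a,j}\le C\lambda x_j^{3/5}$ and $n_{j+1}\le4mx_j^{-2/3}$.
- If $x_j<1$, then $\alpha_j<\lambda$, so $\mathbb EB_{\boldsymbol a,j}\le C\lambda x_j^{r/q}\le C\lambda x_j^4$. Also $n_{j+1}\le4m/x_j$.

The expected sum of the gaps of the scheduled arms, over all stages after the first, is thus at most
$$T\,\mathbb E[W+2\lambda]+CNm\lambda\Big(\sum_{x_j\ge1}x_j^{-1/15}+\sum_{x_j<1}x_j^3\Big)\le CT\lambda=C\Phi(S).$$

First stages add at most $CNM^3$. Each round with a sabotage adds at most $2$. By the first inequality in (8) and $m\ge M^7$, these two contributions total at most $CNm^{3/7}$ in expectation. This completes the proof, because
$$\Phi(S)=Nm^{1/p}\rho(S)\ge N\sqrt{m/M}\ge Nm^{3/7}.\qquad∎$$

### C. Proof of Theorem 4

Let $X_{i,\boldsymbol a}$ be the *stack* of $T$ rewards that player $i$ would receive on successive plays of $\boldsymbol a$. For $\zeta\in(0,1]$ and $\beta\in[0,1]$, let $P_\beta$ put mass $\zeta(1\pm\beta)/2$ at $\pm\zeta^{-1/p}$ and the remaining mass at $0$. Its $p$-th absolute moment is $1$ and its mean is $\beta\zeta^{1/q}$.

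Let $\mathbb P$ describe the instance in which every joint arm has law $P_0$. All expectations below are under $\mathbb P$. Put $n=\lceil8m\rceil$, so that $n\le9m\le T/2$. For $\boldsymbol a\in\mathcal A$, obtain $\mathbb Q_{\boldsymbol a}$ by giving law $P_\beta$ to the first $n$ entries of each stack $X_{i,\boldsymbol a}$.

**Reduction.** Suppose that some $\boldsymbol a\in\mathcal A$ has $\mathbb En_{\boldsymbol a}(T)\le2m$, and that the laws of $\tau$ under $\mathbb P$ and $\mathbb Q_{\boldsymbol a}$ are within $1/4$ in total variation.

The event $\{n_{\boldsymbol a}(T)\le n\}$ has probability at least $3/4$ under $\mathbb P$, hence at least $1/2$ under $\mathbb Q_{\boldsymbol a}$. It does not depend on rewards of $\boldsymbol a$ beyond the $n$-th. So on the instance where $\boldsymbol a$ has law $P_\beta$ and all other arms have law $P_0$,
$$R_T\ge\tfrac14T\beta\zeta^{1/q}.\tag{10}$$

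**The pooled term.** Take $\beta=1$ and $\zeta=1/(2nM)$, and choose $\boldsymbol a$ with $\mathbb En_{\boldsymbol a}(T)\le m$. The laws of the entire reward array differ by at most $nM\zeta/2=1/4$. So (10) gives $R_T\ge cT(mM)^{-1/q}$, even if all rewards are public.

**The communication term.** For (a) and (b), take
$$\zeta=\frac Ln,\qquad\beta=\frac1{100L\sqrt S}.$$
The right side of (10) is then at least $cTm^{-1/q}S^{-1/2}L^{-1/p}$. It remains to find an arm to which the reduction applies. In case (b), we include the private coins in $\omega$, which changes neither the play nor the sabotage cost.

Let $k_{i,\boldsymbol a}$ count the nonzero rewards among the first $n$ entries of $X_{i,\boldsymbol a}$. Define
$$\Lambda_{i,\boldsymbol a}=\prod_{t\le n}\big(1+\beta\operatorname{sgn}X_{i,\boldsymbol a,t}\big),\qquad f_{i,\boldsymbol a}=(\Lambda_{i,\boldsymbol a}-1)\,\mathbf 1\{k_{i,\boldsymbol a}\le6L\}.$$
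Then $d\mathbb Q_{\boldsymbol a}/d\mathbb P=\prod_i\Lambda_{i,\boldsymbol a}$, and $|f_{i,\boldsymbol a}|\le12\beta L\le1/2$. Given the positions of the nonzero rewards, their signs are independent and fair. Hence $\Lambda_{i,\boldsymbol a}$ has conditional mean $1$ and $f_{i,\boldsymbol a}$ has conditional mean $0$.

Let $\mathbb Q'_{\boldsymbol a}$ be the probability measure with density $\prod_i(1+f_{i,\boldsymbol a})$. Comparing the factors one at a time,
$$\mathrm{TV}(\mathbb Q_{\boldsymbol a},\mathbb Q'_{\boldsymbol a})\le\sum_i\mathbb P(k_{i,\boldsymbol a}>6L)\le Me^{-6L+(e-1)L}\le M^{-3}.\tag{11}$$

Given $\omega$, the event that $\tau$ takes a specified value is an intersection of $M$ events, each involving only one player's stacks and private coins. The players' data therefore remain independent given $(\omega,\tau)$.

Write $g_{i,\boldsymbol a}=\mathbb E[f_{i,\boldsymbol a}\mid\omega,\tau]$. The likelihood ratio of $(\omega,\tau)$ under $\mathbb Q'_{\boldsymbol a}$ is then $\prod_i(1+g_{i,\boldsymbol a})$. Since $\mathbb Eg_{i,\boldsymbol a}=0$ and $\log(1+x)\ge x-x^2$ for $x\ge-1/2$,
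$$\mathrm{KL}\big(\mathbb P^{\omega,\tau}\,\big\|\,(\mathbb Q'_{\boldsymbol a})^{\omega,\tau}\big)\le\Gamma_{\boldsymbol a}:=\sum_i\mathbb Eg_{i,\boldsymbol a}^2.$$

We prove below that in both cases
$$\sum_{\boldsymbol a\in\mathcal A}\Gamma_{\boldsymbol a}\le432\beta^2L^2NS=0.0432N.\tag{12}$$
Given (12), the average of $\mathbb En_{\boldsymbol a}(T)/m+\Gamma_{\boldsymbol a}/0.0432$ over $\mathcal A$ is at most $2$. Some arm therefore has $\mathbb En_{\boldsymbol a}(T)\le2m$ and $\Gamma_{\boldsymbol a}\le0.0864$. By Pinsker's inequality and (11), the total variation in the reduction is at most $\sqrt{0.0432}+M^{-3}<1/4$, as required.

**Proof of (12) in case (a).** If a centered function $f$ of independent variables has bounded differences $d_t$, then $\mathbb Ee^{yf}\le\exp(y^2\sum_t d_t^2/8)$ [3]. Condition on the positions of the nonzero rewards. Then $f_{i,\boldsymbol a}$ depends on at most $6L$ signs, and flipping one changes it by at most $4\beta$. Hence
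$$\mathbb Ee^{yf_{i,\boldsymbol a}}\le\exp(12\beta^2Ly^2)\qquad\text{for all real }y.$$

Let $\mathcal D$ be the divergence of the law of $X_{i,\boldsymbol a}$ given $(\omega,\tau)$ from its prior law. The Donsker–Varadhan inequality gives $yg_{i,\boldsymbol a}\le\mathcal D+12\beta^2Ly^2$. Optimizing over $y$ and taking expectations,
$$\mathbb Eg_{i,\boldsymbol a}^2\le48\beta^2L\;I(X_{i,\boldsymbol a};\omega,\tau).$$
The stacks and $\omega$ are mutually independent, so these mutual informations sum to at most $H(\tau\mid\omega)\le NSL$. This proves (12).

**Proof of (12) in case (b).** By locality, once $\omega$ is fixed, each partial history is an intersection of events about single stacks. Fix $(i,\boldsymbol a)$ and drop these subscripts. Given $\omega$ and the first $t$ actions, the stack has its prior law conditioned on a set. Let $\pi_t$ be the prior probability of that set.

Let $y_t$ be the probability that $i$ sabotages $\boldsymbol a$ in round $t$, given $\omega$ and the earlier actions. If this sabotage does not occur, then $\pi_t=\pi_{t-1}(1-y_t)$. Let $F$ be the event that $i$ ever sabotages $\boldsymbol a$.

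Conditioning on a set of probability $\pi_T$ moves a law by $1-\pi_T$ in total variation. So outside $F$,
$$|g|\le2\|f\|_\infty(1-\pi_T)\le2\|f\|_\infty\sum_ty_t.$$
Moreover,
$$\mathbb E\Big[\mathbf 1_{F^c}\sum_ty_t\Big]\le\sum_t\mathbb E\big[y_t\,\mathbf 1\{i\text{ has not sabotaged }\boldsymbol a\text{ before }t\}\big]=\mathbb P(F).$$
Since $|g|\le\|f\|_\infty$ always, it follows that
$$\mathbb Eg^2\le3\|f\|_\infty^2\,\mathbb P(F)\le432\beta^2L^2\,\mathbb P(F).$$
The probabilities $\mathbb P(F)$ sum to at most $NS$ over all pairs $(i,\boldsymbol a)$. This proves (12).

**Part (c).** Given $\omega$, the record $\tau$ is determined by the $TM$ differences $a_i(t)-\bar a_i(t)\pmod K$. For any $y>0$, a difference that is nonzero with probability $\pi$ has entropy at most
$$\pi\log(eK/\pi)\le\pi\log(K/y)+y.$$
Take $y=1/(Mm)$ and sum over all differences. On every instance,
$$H(\tau\mid\omega)\le NS\log(KMm)+N\le NS\log(eKMm).$$
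Part (a) now applies with $S\log(eKMm)/L$ in place of $S$. ∎
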